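# The limits of jointly local sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Hellinger integral method of Wang, Yin and Critchley estimates the central subspace by pooling centered $k$-nearest neighborhoods, taken jointly in the predictor $X\in\mathbb R^p$ and the response $Y\in\mathbb R^q$. We determine how accurate any estimator built from these neighborhoods can be, when the scale is fixed and the structural dimension is known. The setting is a class of densities on a cube, bounded by a power of $\log n$, with a smooth nondegenerate interaction between $X$ and $Y$ and possibly rough marginals. Put $D=p+q$ and $h=(k/n)^{1/D}$. For a sufficiently smooth interaction and $k$ between a constant and $n^{1-\epsilon}$, the minimax error is $\min\{1,\ n^{-1/2}h^{-2}+(nk)^{-1/2}h^{-4}\}$, up to logarithmic factors. Neighborhoods of bounded size permit uniformly consistent estimation over this class if and only if $D\ge9$, whereas localizing $X$ alone succeeds once $p\ge5$. For $p\ge3$ and $D\le7$, we also construct two fixed regressions, with bounded densities on a Cantor set and orthogonal central subspaces, whose joint neighborhoods of bounded size are asymptotically indistinguishable.

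**Key Words:** Central Subspace; Hellinger Integral; Local Dependence; Minimax Lower Bound; Nearest Neighbors.

## 1 Introduction

A subspace $\mathcal S\subseteq\mathbb R^p$ is a dimension reduction subspace if $Y$ and $X$ are independent given the projection of $X$ onto $\mathcal S$. When one such subspace is contained in all the others, it is called the central subspace $\mathcal S_{Y|X}$ (Cook 1998). Many estimators of it first study the regression in small neighborhoods and then combine the findings.

These estimators differ in what they localize. *Minimum average variance estimation* (Xia, Tong, Li and Zhu 2002) and *sliced regression* (Wang and Xia 2008) use kernel weights in the predictor, and *aggregate dimension reduction* (Wang, Yin, Li and Tang 2020) uses its nearest neighbors. The *Hellinger integral* method of Wang, Yin and Critchley (manuscript; henceforth WYC) takes nearest neighbors in $(X,Y)$ jointly. It extracts one direction from each neighborhood and averages the corresponding projections. WYC report that $k$ between about $2p$ and $4p$ works well, and they support the method by relating local central subspaces to the global one. That relation concerns populations. It leaves open how much information a sample of small joint neighborhoods retains.

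The closest sampling results known to us concern particular statistics. Bhattacharya (2020) shows that the detection threshold of the nearest neighbor two-sample test changes between dimensions eight and nine. Hofmeyr (2026) estimates the density information matrix consistently from nearest neighbors in dimensions above four. Neither bounds the performance of all procedures based on the neighborhoods. Questions of that type arise for graphs in *shotgun assembly* (Mossel and Ross 2019), where the aim is exact reconstruction.

In this paper, we keep the neighborhoods of WYC and allow every subsequent step to be replaced. We prove a lower bound for all the resulting estimators, including those that exploit overlaps between neighborhoods. An average of local matrices attains it up to logarithms when the interaction is smooth enough. The bounds are worst-case statements over a class with no smoothness imposed on the marginals, and our examples have gaps in their supports.

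Section 2 defines the problem and states the lower bounds. Section 3 gives the matching estimator. Section 4 derives thresholds for $k$ and compares joint localization with localization in $X$ alone. Section 5 discusses what remains open, and the Appendix contains the proofs.

## 2 The information in joint neighborhoods

### 2.1 Notation and definition

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $Z=(X,Y)$, which has a density on $\mathbb R^D$. The dimensions $p$, $q$ and the structural dimension $1\le d<p$ are fixed and known. Write $P_{\mathcal S}$ for orthogonal projection onto $\mathcal S$, and let $\Delta(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|$ in operator norm.

Let $Z_{i(1)},\dots,Z_{i(k)}$ be the $k$ other observations nearest to $Z_i$ in Euclidean distance. Put
$$N_i=(Z_{i(1)}-Z_i,\dots,Z_{i(k)}-Z_i),\qquad \mathbf N=(N_1,\dots,N_n).$$
An estimator is **$k$-local** if it is a measurable, possibly randomized, function of $\mathbf N$.

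WYC center each neighborhood at its own observation. Their two-step algorithm for continuous or multivariate responses is therefore $k$-local, with either version of their local variance. So are their sparse version and their filtering of noisy neighborhoods. We regard the scale as fixed in advance, so the definition does not cover their preliminary rescaling by the sample covariance matrix.

### 2.2 The regressions considered

Fix an integer $s\ge1$ and constants $L,\lambda>0$, and put $B=(\log n)^{D+3}$. Let $\mathcal F_n$ consist of the densities
$$f(x,y)=a(x)\,b(y)\,e^{c(x,y)}$$
that satisfy the following conditions.

**(A1)** The functions $a,b\ge0$ are measurable, $f$ vanishes outside $[-1,1]^D$, and $f\le B$.

**(A2)** For some subspace $\mathcal S$ of dimension $d$, $c(x,y)=c(P_{\mathcal S}x,y)$. The function $c$ belongs to $C^{s+2}(\mathbb R^D)$, and its partial derivatives of orders $0,\dots,s+2$ are bounded by $L$ on $[-2,2]^D$.

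**(A3)** The $p\times q$ matrix $\Gamma=\partial^2c/\partial x\,\partial y^T$ satisfies $\mathbb E\|\Gamma(Z)^Te\|^2\ge\lambda$ for every unit vector $e\in\mathcal S$.

The matrix $\Gamma$ is the local dependence function of Holland and Wang (1987) and Jones (1996). Condition (A3) says that every direction of $\mathcal S$ carries a fixed amount of local dependence.

**Proposition 1** *For $f\in\mathcal F_n$, the central subspace exists and equals $\mathcal S$.*

### 2.3 A lower bound

Define
$$h=(k/n)^{1/D},\qquad \rho=\frac1{\sqrt n\,h^2}+\frac1{\sqrt{nk}\,h^4}.\tag{2.1}$$
Informally, dependence contributes a term of order $h^2$ to the log density in a neighborhood. Its sign can vary with the location, which centering removes, so only its square can be pooled. That square has order $h^4$. It is estimated with error $h^2/\sqrt k+1/k$ in each of about $n/k$ disjoint neighborhoods, which suggests (2.1).

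**Theorem 2** *Let $L$ be sufficiently large and $\lambda$ sufficiently small, depending on $p,q,d,s$. Let $1\le k\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. For all large $n$ there are $f_0,f_1\in\mathcal F_n$ whose central subspaces are at distance $\min(1,\rho)$, such that the total variation distance between the two laws of $\mathbf N$ tends to zero. Consequently,*
$$\liminf_{n\to\infty}\ \inf_{\hat{\mathcal S}\ k\text{-local}}\ \sup_{f\in\mathcal F_n}\mathbb P_f\Big\{\Delta(\hat{\mathcal S},\mathcal S_{Y|X})\ge\tfrac12\min(1,\rho)\Big\}\ge\tfrac12 .$$

The proof builds $a$ and $b$ from narrow normal bumps. A linear term in the log density merely translates a normal bump, so centering erases all first-order information. The second-order information is then hidden by pairing bumps with opposite signs, a device familiar from minimax testing (Ingster 1987; Paninski 2008).

### 2.4 Two fixed regressions

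The densities in Theorem 2 change with $n$ and have logarithmically high peaks. Neither feature is needed for failure.

Starting from $[-1,1]$, remove at step $j\ge1$ the open middle fraction $(j+1)^{-2}$ of each remaining interval. The resulting Cantor set $\mathcal C$ has Lebesgue measure one. For $p\ge3$, define densities on $\mathcal C^D$ by
$$f_0\propto\exp(x_1^2y_1^2+x_2^2x_3^2),\qquad f_1\propto\exp(x_2^2y_1^2+x_1^2x_3^2).\tag{2.2}$$
Both belong to $\mathcal F_n$, with $d=1$, for suitable $L,\lambda$ and all large $n$. Their central subspaces are the first and second coordinate axes, respectively.

**Theorem 3** *Let $p\ge3$, $D\le7$ and $k\le n^\gamma$, where $0\le\gamma<(8-D)/(8+3D)$. The total variation distance between the laws of $\mathbf N$ under the two densities (2.2) tends to zero. In particular, no sequence of $k$-local estimators is consistent under both.*

Since the two laws are fixed and distinct, the full sample distinguishes them with exponentially small error probability.

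## 3 Estimation procedure

### 3.1 A local matrix

We use outer products of local gradients, as do Samarov (1993) and Xia (2007). The two factors are computed from disjoint observations, so that their noise does not bias the product.

Let $m=\binom{p+s}{s}$ and $k_0=2m+1$. Given points $(u_j,v_j)\in[-1,1]^p\times[-1,1]^q$, $j=1,\dots,m$, let $\Phi$ be the $m\times m$ matrix whose $j$th row lists the monomials of degree at most $s$ at $u_j$. Let $J$ be the $p\times m$ matrix that selects the coefficients of the linear monomials. Define the $p\times q$ matrix
$$g=\det(\Phi)\,J\operatorname{adj}(\Phi)\,(v_1,\dots,v_m)^T.\tag{3.1}$$
When $\Phi$ is invertible, this is $\det(\Phi)^2$ times the gradient at zero of the interpolating polynomial. Such weights are classical in least squares (see Wu 1986). They make $g$ a polynomial in the data, hence bounded.

### 3.2 Algorithm

Define $r$, $R$ and $\nu$ by
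$$R=\sqrt D\,r,\qquad nB\,2^DR^D=\frac{k}{4k_0},\qquad \nu=\frac{(n-1)r^D}{\log n}.\tag{3.2}$$
Put $t=2m$ if $\nu<16m$, and $t=\nu/2$ otherwise. The *window* of $Z_i$ is $Z_i+[-r,r]^D$.

1. Call $i$ *active* if fewer than $k$ other observations lie within distance $R$ of $Z_i$, and at least $t$ of them lie in its window. If $i$ is not active, put $\psi_i=0$.
2. If $i$ is active, take the points $(Z_j-Z_i)/r$, $j\ne i$, from its window. Let $\psi_i$ be the average of $g(I)g(I')^T$ over all ordered pairs $I,I'$ of disjoint $m$-tuples of distinct points.
3. Let $\hat{\mathcal S}$ be spanned by eigenvectors for the $d$ largest eigenvalues of the symmetric matrix $\hat M=n^{-1}\sum_i\psi_i$.

Whether $i$ is active can be read from $N_i$, and an active window contains only members of the neighborhood. Thus $\psi_i$ is a function of $N_i$.

**Theorem 4** *Let $k_0\le k\le n^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. There is a constant $C$ such that this estimator satisfies*
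$$\sup_{f\in\mathcal F_n}\mathbb P_f\big\{\Delta(\hat{\mathcal S},\mathcal S_{Y|X})>(\log n)^C(\rho+h^s)\big\}\to0 .$$

The bound matches Theorem 2 up to logarithms whenever $h^s\le\rho$. This holds throughout the stated range of $k$ if $s\ge D/(2\epsilon)$.

## 4 Consequences

In this section $L$ and $\lambda$ are as in Theorem 2.

### 4.1 The neighborhood size

Substituting powers of $n$ in (2.1) gives the following result. For consistency it suffices to use the estimator with $s=1$, for which $k_0=2p+3$.

**Corollary 5** *Let $k\ge2p+3$ and $k\asymp n^\gamma$, with $0\le\gamma<1$.*

1. *A $k$-local estimator that is uniformly consistent over $\mathcal F_n$ exists if and only if*
$$\gamma>\frac{8-D}{8+D}.$$
*In particular, bounded $k$ suffices if and only if $D\ge9$.*
2. *If $D\ge9$, $s\ge D/2-4$ and $k\ge k_0$ is bounded, the minimax rate is $n^{-1/2+4/D}$, up to logarithmic factors.*
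3. *No $k$-local estimator is uniformly $\sqrt n$-consistent over $\mathcal F_n$, whatever $D$ and $s$ may be.*

For example, with two predictors and a scalar response, the exponent $\gamma$ must exceed $5/11$. With ten predictors and a scalar response, no bounded $k$ gives a worst-case rate better than $n^{-3/22}$.

### 4.2 The cost of localizing the response

Suppose instead that neighbors are selected by $\|X_j-X_i\|$, and that their displacements $Z_j-Z_i$ are recorded as before.

**Proposition 6** *Let $k_0\le k\le n^{1-\epsilon}$ and $h_X=(k/n)^{1/p}$. There is an estimator based on these neighborhoods for which Theorem 4 holds with $\rho+h^s$ replaced by*
$$\frac1{\sqrt n\,h_X}+\frac1{\sqrt{nk}\,h_X^2}+h_X^s .$$

Thus $2p+3$ neighbors in $X$ give uniform consistency once $p\ge5$. For $p\in\{5,6\}$ and $q=1$, they recover the central subspace under both densities (2.2), which no method based on joint neighborhoods of bounded size can do. For $p=10$, $q=1$, $s\ge3$ and bounded $k\ge k_0$, they give the rate $n^{-3/10}$ up to logarithms, against $n^{-3/22}$.

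## 5 Discussion

Under our smoothness conditions, a suitable average of local matrices already extracts all that centered joint neighborhoods contain, in the sense of minimax rates up to logarithms. Further gains require larger neighborhoods or additional information, such as their locations.

The lower bounds do not describe the particular simulation models of WYC. Gaps in the support are what prevent an estimator from joining overlapping neighborhoods into larger ones. We do not know the optimal rate for averages of local matrices when the marginals are smooth with convex support. We have also not determined the exact logarithmic factors, or whether a fixed pair of bounded densities can reach the exponent $(8-D)/(8+D)$. Finally, the estimator of Section 3 is meant to establish the rate, and we make no claim about its computational cost.

## 6 Appendix: Proofs

Constants $C$ and implied constants do not depend on $n$, $k$ or $f$, and $n$ is taken sufficiently large. We write $\operatorname{hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and subadditive over products, and $\operatorname{hel}$ bounds total variation distance.

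The list $\mathbf N$ is exchangeable, so its law is that of the multiset $\{N_1,\dots,N_n\}$ put in random order. In the lower bounds it therefore suffices to compare the laws of this multiset.

### 6.1 Identification

**Proposition 1**

The conditional density of $Y$ is proportional to $b(y)e^{c(P_{\mathcal S}x,y)}$, so $\mathcal S$ is a dimension reduction subspace. Let $\mathcal T$ be another one, and let $e\perp\mathcal T$. For almost all $(x,y,y')$ with $a(x)b(y)b(y')>0$, the difference $c(x,y)-c(x,y')$ equals a function of $(P_{\mathcal T}x,y,y')$.

A $C^1$ function has zero derivative almost everywhere on each of its level sets. Applying this on lines parallel to $e$ gives $e^T\nabla_xc(x,y)=e^T\nabla_xc(x,y')$ for almost all such triples. Applying it again in $y$ gives $\Gamma(Z)^Te=0$ almost surely. Since $\Gamma^Te=\Gamma^TP_{\mathcal S}e$, condition (A3) forces $P_{\mathcal S}e=0$. Hence $\mathcal S\subseteq\mathcal T$. ∎

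### 6.2 The lower bounds

For $\beta\in\mathbb R^p$, let $A_\beta$ be the symmetric $D\times D$ matrix with $w^TA_\beta w=2(\beta^Tu)v_1$ for $w=(u,v)$. Its eigenvalues are $\pm\|\beta\|$ and zero.

For small $\sigma>0$ and $\|\beta\|\le1$, let $Q_\beta$ be the law of $(\varsigma,W)$, where $\varsigma$ is a fair sign and
$$W\mid\varsigma\sim N_D\big(0,(I-\varsigma\sigma^2A_\beta)^{-1}\big).$$
Put $\bar Q_\beta^N=\frac12(Q_\beta^{\otimes N}+Q_{-\beta}^{\otimes N})$. This is the law of $N$ independent draws after all their signs are reversed together with probability $1/2$.

**Lemma 7** *For unit vectors $\beta,\beta'$ and sufficiently small $\sigma$,*
$$\operatorname{hel}^2(\bar Q_\beta^N,\bar Q_{\beta'}^N)\le C(1-\beta^T\beta')\min(N\sigma^4,\ N^2\sigma^8).$$

*Proof.* Put $\tau=\beta^T\beta'$. The density of $Q_\beta$ relative to $Q_0$ is
$$q_\beta=(1-\sigma^4)^{1/2}\exp(\varsigma\sigma^2w^TA_\beta w/2).$$
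Normal integration gives
$$\mathbb E_0\sqrt{q_\beta q_{\beta'}}=\Big\{\frac{1-\sigma^4}{1-\sigma^4(1+\tau)/2}\Big\}^{1/2},\qquad 
\mathbb E_0\,q_\beta q_{\beta'}=\frac{1-\sigma^4}{\{1-2\sigma^4(1+\tau)\}^{1/2}} .$$
The first identity yields $\operatorname{hel}^2(Q_\beta,Q_{\beta'})\le C\sigma^4(1-\tau)$. Convexity and subadditivity then give the bound $CN\sigma^4(1-\tau)$.

Now suppose $N\sigma^4\le1$. The density $\bar q_\beta$ of $\bar Q_\beta^N$ is $(1-\sigma^4)^{N/2}$ times a hyperbolic cosine, so it is bounded below by a positive constant. Hence
$$\operatorname{hel}^2(\bar Q^N_\beta,\bar Q^N_{\beta'})\le C\,\mathbb E_0(\bar q_\beta-\bar q_{\beta'})^2=2C\{\bar F(1)-\bar F(\tau)\},$$
where $\bar F$ is the even part of $F(\tau)=(1-\sigma^4)^N\{1-2\sigma^4(1+\tau)\}^{-N/2}$. On $[-1,1]$ we have $|F''|\le CN^2\sigma^8$. Since $\bar F'(0)=0$, also $|\bar F'|\le CN^2\sigma^8$, which gives the second bound. ∎

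**Theorem 2**

*Step 1: the densities.* Put $\ell=h(\log n)^{2/D}$ and $\sigma=h/\log n$. Both tend to zero.

Fix disjoint closed intervals $I_1,\dots,I_d\subset[1/8,1/2]$ of positive length. Choose smooth even functions $\chi_j$ such that $\chi_j(y_1)=|y_1|$ when $|y_1|$ is in a neighborhood of $I_j$, and $\chi_j(y_1)=0$ when $|y_1|$ is in a neighborhood of any other $I_i$. Set
$$c(x,y)=\sum_{j=1}^dx_j\chi_j(y_1).$$
Let $\mathcal X=\{x^0\in\ell\mathbb Z^p:\|x^0\|\le1/2\}$ and $\mathcal Y=\{y^0\in\ell\mathbb Z^q:\|y^0\|_\infty\le1/2,\ |y^0_1|\in\bigcup_jI_j\}$. Take
$$a(x)\propto\sum_{x^0\in\mathcal X}e^{-\|x-x^0\|^2/(2\sigma^2)}\,\mathbf 1\{\|x-x^0\|\le\ell/10\},$$
define $b$ in the same way from $\mathcal Y$, and normalize to obtain $f_0=abe^c$.

Put $\delta=\min(1,\rho)$, and let $e_1,\dots,e_p$ be the coordinate vectors. Let $T$ be the rotation through $\arcsin\delta$ in the plane of $e_1$ and $e_p$. Define $f_1$ as the density of $(TX,Y)$ when $(X,Y)\sim f_0$.

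Each $(x^0,y^0)$ indexes a *cell* of the support, which is a product of two balls. There are of order $\ell^{-D}$ cells, each with probability of order $\ell^D$. Thus
$$f_0,f_1\le C(\ell/\sigma)^D=C(\log n)^{D+2}\le B.$$
Condition (A2) holds for large $L$. Under $f_0$, the cells with $|y_1^0|\in I_j$ have total probability bounded away from zero, and on them $\|\Gamma^Te\|=|e_j^Te|$. So (A3) holds for small $\lambda$, and by rotation it holds under $f_1$. The central subspaces are $\operatorname{Span}(e_1,\dots,e_d)$ and its image under $T$. As $d<p$, their distance is $\delta$.

*Step 2: neighborhoods stay within cells.* Cells have diameter below $0.3\ell$ and are at least $0.8\ell$ apart. Their expected counts have order $n\ell^D=k\log^2n$. By Chernoff's inequality and a union bound, every cell contains more than $k$ observations with probability tending to one.

On this event, the multiset of neighborhoods equals the multiset $\Psi$ obtained by finding neighbors separately in each cell. In defining $\Psi$, we ignore cells with at most $k$ points. Note that $\Psi$ is unchanged by translating the sample in any cell or by relabeling the cells.

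*Step 3: removing the linear terms.* Consider a cell with $|y_1^0|\in I_j$ and $\varsigma=\operatorname{sign}(y_1^0)$. On it,
$$c(x^0+\sigma u,\ y^0+\sigma v)=(x_j^0+\sigma u_j)(|y_1^0|+\varsigma\sigma v_1).$$
The offset from the cell center, divided by $\sigma$, therefore has a truncated normal law. Before truncation, its mean is $O(\sigma)$ and its covariance is $(I-\varsigma\sigma^2A_\beta)^{-1}$. Here $\beta=e_j$ under $f_0$ and $\beta=Te_j$ under $f_1$.

The truncation radius is $\ell/(10\sigma)\ge(\log n)/10$. Keep the cell probabilities and remove the truncation for all $n$ observations. This changes the law of $\Psi$ by at most $Cn\exp(-C^{-1}\log^2n)=o(1)$ in total variation. By translation invariance, we may then set all the means to zero without changing that law.

*Step 4: pairing.* Pair each cell with its reflection under $y_1\mapsto-y_1$. The two cells have equal probabilities, the same $j$, and opposite $\varsigma$. The vector of pair counts has the same law under $f_0$ and $f_1$.

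Given these counts, $\Psi$ can be generated, by a rule common to both hypotheses, from independent records with laws $\bar Q_\beta^N$, one for each pair. Here $N$ is the pair's count. We have $1-e_j^TTe_j\le\delta^2$, $\sum N=n$ and $\sum\mathbb EN^2\le Cnk\log^2n$. By Lemma 7, the squared Hellinger distance between the two joint laws of counts and records is at most
$$C\delta^2\min(n\sigma^4,\ nk\sigma^8\log^2n)\le\frac{C\rho^2\min(nh^4,\ nkh^8)}{\log^4n}\le\frac{4C}{\log^4n}.$$
This proves the first assertion. The second follows because no subspace is at distance less than $\delta/2$ from both central subspaces. ∎

**Theorem 3**

*Step 1: neighborhoods stay within cells.* After $j$ steps of the construction of $\mathcal C$, there are $2^j$ intervals of a common length $\ell_j\in[2^{-j},2^{1-j}]$. They are at least $\ell_j(j+1)^{-2}$ apart. The parts of $\mathcal C$ in them are translates of one set $\mathcal C_j$, symmetric about zero. Thus $\mathcal C^D$ splits into level-$j$ cells $z+\mathcal C_j^D$, each with probability of order $2^{-jD}$.

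Choose $\gamma<\gamma'<\gamma''<(8-D)/(8+3D)$, and levels $j'$ and $j$ with
$$n2^{-j'D}\asymp n^{\gamma'},\qquad K:=n2^{-jD}\asymp n^{\gamma''}.$$
With probability tending to one, every level-$j'$ cell contains more than $k$ points. All neighbor distances are then at most $\sqrt D\,\ell_{j'}$, which is less than $\ell_j(j+1)^{-2}$. So neighborhoods stay within level-$j$ cells. From now on we use only these cells and write $\ell=\ell_j$. Since $(8-D)/(8+3D)<2/(D+2)$, we have $K\ell^2\to0$.

*Step 2: hiding the cell labels.* Let $G$ be the finite group generated by all coordinate sign changes and all permutations of $x_1,x_2,x_3,y_1$. It permutes the cells. Let $\pi\in G$ interchange $x_1$ and $x_2$.

Since $f_1=f_0\circ\pi$, the numbers of observations in the $G$-orbits of cells have the same joint law under both densities. With probability tending to one they are all at most $CK$. Condition on such counts.

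In an orbit with $N\ge1$ observations, write them as $z_i+w_i$, where $z_i$ is a cell center and $w_i\in\mathcal C_j^D$. Draw a uniform $\omega\in G$, independently for each orbit, and record $(\omega z_i,w_i)_{i\le N}$. These records are independent across orbits. They determine all the within-cell neighborhoods.

Let $\mathbb E_*$ denote expectation when the $z_i$ are uniform on the centers of the orbit and the $w_i$ are uniform on $\mathcal C_j^D$, all independently. Let $\varphi$ be the polynomial equal to $\log f_0$ on $\mathcal C^D$, and let $\bar f$ be the mean of $f_0$ over the cells of the orbit. For tuples $z=(z_i)$ and $w=(w_i)$, on which $G$ acts componentwise, put
$$p_z=\prod_i\frac{e^{\varphi(z_i)}}{\bar f},\qquad \Lambda_z(w)=\exp\sum_i\{\varphi(z_i+w_i)-\varphi(z_i)\}.$$
Relative to this uniform law, the record has density $\operatorname{ave}_{\omega\in G}\,p_{\omega z}\Lambda_{\omega z}(w)$ under $f_0$. Under $f_1$, the same formula holds with $\pi w$ in place of $w$.

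Let $G_0\subset G$ be generated by the sign changes and the double interchange $(x_1,y_1)\leftrightarrow(x_2,x_3)$. The polynomial $\varphi$ is $G_0$-invariant. So $p_{\omega_0z}=p_z$ and $\Lambda_{\omega_0z}(w)=\Lambda_z(\omega_0^{-1}w)$ for $\omega_0\in G_0$. In both densities we may therefore replace $\Lambda$ by
$$\bar\Lambda_z(w)=\operatorname{ave}_{\omega_0\in G_0}\Lambda_z(\omega_0w).$$
The linear terms of $\log\Lambda_z$ cancel on averaging over signs. Jensen's inequality thus gives $\bar\Lambda_z\ge e^{-CN\ell^2}\ge1/2$. Since the densities integrate to one, $\mathbb E_*p_z\le2$. By convexity, the two laws of the record satisfy
$$\operatorname{hel}^2\le C\sup_z\ \mathbb E_*\big[\{\bar\Lambda_z(w)-\bar\Lambda_z(\pi w)\}^2\mid z\big].\tag{6.1}$$

*Step 3: cancellation through degree three.* The Taylor polynomial of $\bar\Lambda_z$ of degree three at $w=0$ is $G_0$-invariant. Let $w^a\in\mathbb R^N$ collect the $a$th coordinates of the $w_i$. Invariance under sign changes forces the polynomial to have the form $1+\sum_a\mathcal Q_a(w^a)$, with quadratic forms $\mathcal Q_a$. Invariance under the double interchange gives $\mathcal Q_1=\mathcal Q_2$. The polynomial is therefore $\pi$-invariant, and it cancels in (6.1).

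To bound the remainder, put $\theta=\sqrt N\,\ell\le1$ and $U(\tau)=\log\Lambda_z(\tau w)$ for $0\le\tau\le1$. Given $z$, the variable $A=\sum_i\nabla\varphi(z_i)^Tw_i$ is a sum of independent centered terms bounded by $C\ell$. It is therefore sub-Gaussian with variance parameter $C\theta^2$. Moreover,
$$|U|+|U'|\le2|A|+C\theta^2,\qquad |U^{(i)}|\le CN\ell^i\le C\theta^i\quad(i=2,3,4).$$
Since
$$(e^U)^{(4)}=e^U\big(U'^4+6U'^2U''+3U''^2+4U'U'''+U^{(4)}\big),$$
Hölder's inequality bounds its $L^2$ norm by $C\theta^4$, uniformly in $\tau$ and $z$. The law of $w$ is $G$-invariant. Taylor's formula with integral remainder thus bounds (6.1) by $C\theta^8\le CK^4\ell^8$.

There are at most $n/K$ orbits. The total squared Hellinger distance is therefore at most
$$CnK^3\ell^8\asymp n^{1+3\gamma''-8(1-\gamma'')/D},$$
which tends to zero by the choice of $\gamma''$. ∎

### 6.3 The upper bounds

In the next lemma, distance may mean either $\|z-z'\|$ or $\|x-x'\|$.

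**Lemma 8** *Let $\xi_i$ be a fixed bounded real function of $Z_i$ and the set of other observations within distance $R$ of it. Suppose every ball of radius $2R$ has probability at most $\alpha\le1/2$. Suppose also that $\xi_1^2$ has conditional mean at most $v_*$, given $Z_1$ and the indices of the observations within $2R$ of $Z_1$. Then*
$$\operatorname{Var}\Big(n^{-1}\sum_i\xi_i\Big)\le v_*(n^{-1}+8\alpha).$$

*Proof.* Let $E$ be the event that $Z_1$ and $Z_2$ are within distance $2R$. By symmetry, $\mathbb E|\xi_1\xi_2|\mathbf 1_E\le\mathbb E\xi_1^2\mathbf 1_E\le\alpha v_*$.

Compute $\xi_1'$ with $Z_2$ deleted and $\xi_2'$ with $Z_1$ deleted. They equal $\xi_1$ and $\xi_2$ off $E$. Given $Z_1$, the variable $\xi_1'$ is independent of $E$, so $\mathbb E(\xi_1'^2\mid Z_1)\le v_*$. Put $\phi(z)=\mathbb E(\xi_1'\mid Z_1=z)$.

Fix $Z_1,Z_2$ off $E$. Their balls of radius $R$ are disjoint. For $j\ge3$, let $T_j$ equal $Z_j$ if it lies in the first ball and a dummy symbol otherwise. Define $T_j'$ likewise for the second ball. If $F(T_j)$ and $F'(T_j')$ vanish at the dummy symbol, their product is zero and
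$$(\mathbb EF)^2\le\frac{\alpha}{1-\alpha}\operatorname{Var}F,$$
with the same bound for $F'$. Hence the maximal correlation of $T_j$ and $T_j'$ is at most $2\alpha$.

For independent identically distributed pairs, the maximal correlation between the two sequences equals that within one pair (Witsenhausen 1975). Therefore, off $E$,
$$|\mathbb E(\xi_1\xi_2\mid Z_1,Z_2)-\phi(Z_1)\phi(Z_2)|\le2\alpha v_* .$$
It follows that $|\mathbb E\xi_1\xi_2-(\mathbb E\phi)^2|\le4\alpha v_*$. Also $|\mathbb E\xi_1-\mathbb E\phi|\le2\alpha\sqrt{v_*}$. Thus $\operatorname{Cov}(\xi_1,\xi_2)\le8\alpha v_*$, and the result follows. ∎

**Theorem 4 and Proposition 6**

Write $A\lesssim A'$ if $A\le(\log n)^CA'$. We treat both results together, using the window $z+[-r,r]^p\times[-r',r']^q$ and dividing response displacements by $r'$.

For Theorem 4, $r'=r$. For Proposition 6, we measure distance in $X$ only and replace (3.2) by
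$$R=\sqrt D\,r,\quad nB\,2^DR^p=\frac k{4k_0},\quad r'=(\log n)^{-2D-9},\quad \nu=\frac{(n-1)r^pr'^q}{\log n}.$$
In both cases the window lies in the ball of radius $R$, whose probability is at most $k/(4k_0n)$. Balls of radius $2R$ have probability at most $Ck/n$. Also $\nu\gtrsim k$ and $t\gtrsim k$. Put $\eta=rr'$ and $Q=I-P_{\mathcal S}$.

*Step 1: the local mean.* Fix $z=(x,y)\in[-1,1]^D$ whose window has positive probability. Let $(U,V)$ be the rescaled displacement of an observation conditioned to fall in that window. Let $\mu_0$ be the probability measure on $[-1,1]^q$ with density proportional to $b(y+r'v)e^{c(x,y+r'v)}$, and put
$$\zeta(u,v)=c(x+ru,y+r'v)-c(x,y+r'v)-c(x+ru,y)+c(x,y).$$
Then $\mathbb E(V\mid U=u)$ is given by
$$\mu(u)=\frac{\int v\,e^{\zeta(u,v)}\,d\mu_0(v)}{\int e^{\zeta(u,v)}\,d\mu_0(v)},$$
which is defined on all of $[-1,1]^p$.

By (A2), the $u$-derivatives of $\zeta$ of order $j$ are $O(r^jr')$ for $1\le j\le s+1$. Repeated differentiation shows that the derivatives of $\mu$ of order $s+1$ are $O(r^{s+1}r')=O(\eta r^s)$.

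The gradient of $\mu$ at zero is the $p\times q$ matrix $\Theta=\operatorname{Cov}_{\mu_0}\{\nabla_u\zeta(0,V),V\}$. The vector $\nabla_u\zeta(0,v)$ lies in $\mathcal S$ and equals $\eta\{\Gamma(z)v+O(r')\}$. With $\Sigma=\operatorname{Cov}_{\mu_0}(V)$, we get
$$Q\Theta=0,\qquad \Theta=\eta\{\Gamma(z)\Sigma+O(r')\}.\tag{6.2}$$
Let $\bar g$ be the mean of (3.1) for $m$ independent copies of $(U,V)$. Condition on the $U$'s and insert the Taylor polynomial of $\mu$ of degree $s$. Since $\operatorname{adj}(\Phi)\Phi=\det(\Phi)I$,
$$\bar g=\mathbb E\{\det(\Phi)^2\}\,\Theta+O(\eta r^s).\tag{6.3}$$
In particular, $\|\bar g\|\le C\eta$ and $\|Q\bar g\|\le C\eta r^s$.

*Step 2: the signal.* Fix a unit vector $e\in\mathcal S$. Call $z$ *good* if $\|\Gamma(z)^Te\|^2\ge\lambda/2$ and its window has probability at least $r^pr'^q/\log n$.

By (A2) and (A3), the first requirement holds with probability at least $\lambda/(2pqL^2)$. For the second, partition $[-1,1]^D$ into at most $3^Dr^{-p}r'^{-q}$ boxes with sides at most $r$ in $x$ and $r'$ in $y$. Each point's box lies in its window. So the second requirement fails with probability at most $3^D/\log n$, and $Z$ is good with probability bounded away from zero.

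At a good $z$, the density of $(U,V)$ is at most $B\log n=(\log n)^{D+4}$. Since $\zeta$ is bounded, the density of $\mu_0$ is at most a constant times this. A slab of width $\omega$ meets the cube in volume at most $C\omega$, so
$$\Sigma\succeq C^{-1}(\log n)^{-2D-8}I.$$

Next, $\det\Phi$ is a fixed nonzero polynomial, because the monomials are linearly independent. A fixed nonzero polynomial $P$ of degree $j\ge1$ on a cube satisfies $\operatorname{vol}\{|P|\le\omega\}\le C\omega^{1/j}$ (Carbery and Wright 2001). Together with the density bound, this gives $\mathbb E\det(\Phi)^2\gtrsim1$.

In both cases $r'=o\{(\log n)^{-2D-8}\}$, and $r$ is polynomially small in $n$. Equations (6.2) and (6.3) now give $\|\bar g^Te\|\gtrsim\eta$ at every good $z$.

We claim that, given a good $Z_1$, the index $1$ is active with probability $\gtrsim1$. If $\nu\ge16m$, Chebyshev's inequality bounds the probability of fewer than $\nu/2$ window points by $4/\nu\le1/4$. Markov's inequality bounds the probability of at least $k$ points in the ball by $1/4$. This proves the claim in that case.

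If $\nu<16m$, choose a subset of the window with probability $\min(\nu,1)/(n-1)$. It contains exactly $2m$ other observations with probability at least $C^{-1}\min(\nu,1)^{2m}\gtrsim1$. Given this, the number of further observations in the ball has mean at most $k/(4k_0)\le(k-2m)/4$. It is less than $k-2m$ with probability at least $3/4$, which proves the claim.

Let $\mathcal G$ be generated by $Z_1$ and the indices of the observations in its window, in its ball of radius $R$, and in its ball of radius $2R$. Given $\mathcal G$, the rescaled window points are independent copies of $(U,V)$. So $\mathbb E(\psi_1\mid\mathcal G)=\bar g\bar g^T\mathbf 1\{1\text{ is active}\}$. Consequently,
$$\lambda_*:=\min_{e\in\mathcal S,\ \|e\|=1}e^T(\mathbb E\hat M)e\gtrsim\eta^2,\qquad \|Q\,\mathbb E\hat M\|\le C\eta^2r^s.\tag{6.4}$$

*Step 3: the noise.* Given $\mathcal G$, each entry of an active $\psi_1$ is a U-statistic of degree $2m$ in at least $t$ observations, with a bounded kernel. Fixing one argument of the kernel leaves one of its two factors untouched. The kernel's conditional mean given one argument is therefore $O(\|\bar g\|)=O(\eta)$.

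In the variance formula of Hoeffding (1948), pairs of tuples with one common index thus contribute $O(\eta^2/t)$. Pairs with two or more common indices contribute $O(t^{-2})$. Hence
$$\mathbb E(\|\psi_1\|^2\mid\mathcal G)\lesssim\eta^4+\frac{\eta^2}k+\frac1{k^2},\qquad 
\mathbb E(\|Q\psi_1\|^2\mid\mathcal G)\lesssim\eta^4r^{2s}+\frac{\eta^2}k+\frac1{k^2}.$$
Put $\rho_*=n^{-1/2}\eta^{-1}+(nk)^{-1/2}\eta^{-2}+r^s$. Apply Lemma 8 entrywise with $\alpha=Ck/n$, and use (6.4). For some constant $C_1>0$,
$$\mathbb E\|\hat M-\mathbb E\hat M\|^2\le(\log n)^{C_1}\lambda_*^2\Big(\frac kn+\rho_*^2\Big),\qquad 
\mathbb E\|Q\hat M\|^2\le(\log n)^{C_1}\lambda_*^2\rho_*^2.\tag{6.5}$$

*Step 4: the eigenvectors.* We show that $\Delta(\hat{\mathcal S},\mathcal S)\le(\log n)^{C_1}\rho_*$ with probability tending to one. Since $\Delta\le1$, we may assume that the right side is below one. Then (6.5) and Markov's inequality show that, with probability tending to one uniformly in $f$,
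$$\|\hat M-\mathbb E\hat M\|\le\lambda_*/2,\qquad \|Q\hat M\|\le(\log n)^{C_1}\lambda_*\rho_*/2 .$$
By the Courant–Fischer formula, the $d$ largest eigenvalues of $\hat M$ are then at least $\lambda_*/2$. Let $\hat\Lambda$ be their diagonal matrix and $\hat u$ the matrix of corresponding orthonormal eigenvectors. Then
$$\Delta(\hat{\mathcal S},\mathcal S)=\|Q\hat u\|=\|Q\hat M\hat u\hat\Lambda^{-1}\|\le(\log n)^{C_1}\rho_* .$$
For Theorem 4 we have $\eta\gtrsim h^2$ and $r\le h$. For Proposition 6 we have $\eta\gtrsim h_X$ and $r\le h_X$. Substituting in $\rho_*$ proves both results. ∎

## References

Bhattacharya, B. B. (2020). Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs. *The Annals of Statistics*, 48, 2879–2903.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 233–248.

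Cook, R. D. (1998). *Regression Graphics*. Wiley: New York.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19, 293–325.

Hofmeyr, D. P. (2026). Efficient estimation of high information projections using nearest neighbours. arXiv:2608.25887.

Holland, P. W. and Wang, Y. J. (1987). Dependence function for continuous bivariate densities. *Communications in Statistics – Theory and Methods*, 16, 863–876.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*, 31, 333–337.

Jones, M. C. (1996). The local dependence function. *Biometrika*, 83, 899–904.

Mossel, E. and Ross, N. (2019). Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering*, 6, 145–157.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 4750–4755.

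Samarov, A. M. (1993). Exploring regression structure using nonparametric functional estimation. *Journal of the American Statistical Association*, 88, 836–847.

Wang, H. and Xia, Y. (2008). Sliced regression for dimension reduction. *Journal of the American Statistical Association*, 103, 811–821.

Wang, Q., Yin, X. and Critchley, F. A general sufficient dimension reduction approach via Hellinger integral of order two. Manuscript.

Wang, Q., Yin, X., Li, B. and Tang, Z. (2020). On aggregate dimension reduction. *Statistica Sinica*, 30, 1027–1048.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 100–113.

Wu, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis. *The Annals of Statistics*, 14, 1261–1295.

Xia, Y. (2007). A constructive approach to the estimation of dimension reduction directions. *The Annals of Statistics*, 35, 2654–2690.

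Xia, Y., Tong, H., Li, W. K. and Zhu, L. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society* B, 64, 363–410.
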